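# A Short Proof of Conservativity for Rzk with Ext-Style Path Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof assistant Rzk extends Riehl and Shulman's simplicial type theory (RSTT) by type restrictions and coercion-free subtyping. Kudasov, Sim, and Ahrens show that, on a fragment of derivations, these additions inhabit no new RSTT type. Their proof translates derivations back into RSTT and needs a coherence theorem for the coercions it inserts.

We give a simpler proof, which evaluates raw terms in sheaves on the syntax of RSTT. Our only hypothesis on a derivation is that the carrier and the motive of each path induction are *ext-style*: they carry restrictions only where RSTT allows boundaries. Variables may have arbitrary types. The original fragment imposes no such condition on motives, and we show that the original back-translation fails without it. We leave conservativity for other motives open.

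## 1 Introduction

In this paper, we give a new proof of the conservativity theorem of Kudasov, Sim, and Ahrens [KSA, Thm. 5.8]. The theorem compares *declarative Rzk* (dRzk), the theory behind their proof assistant, with RSTT [RS]. The proof has three ingredients, each of which makes one feature of dRzk elementary:

| Ingredient | Effect | Section |
|---|---|---|
| sheaves on the syntax of RSTT | a tope case split is an ordinary proof by cases | §4.1 |
| semantic types | a restriction is a subset | §4.2 |
| evaluation of raw terms | subsumption is transitivity of evaluation | §5 |

### 1.1 Background on Rzk and Its Conservativity

An *extension type* of RSTT classifies functions on a shape with prescribed values on a subshape. In dRzk it is assembled from a function type over a shape and a *restriction* $A[\phi\mapsto u]$, which may also be used on its own. Subtyping lets one forget a boundary or shrink a shape while keeping the same term.

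The proof in [KSA, Apps. E and G] maps a dRzk derivation $D$ to an RSTT derivation $\sigma(D)$. It erases the restrictions that RSTT cannot express and carries a *boundary equation* for each. It replaces subtyping by coercions. Coercions from the branches of a case split must agree, and this is proved simultaneously with their construction, using skeletons of types and covers that resolve them. We know of no other proof.

### 1.2 This Paper: Evaluation in Place of Back-Translation

We define a relation $u\Downarrow v$ between raw terms and values. A term may have many values, but at most one in each semantic type (Lemma 5.3). We read $A<:B$ as saying that each value of $A$ evaluates to a value of $B$. Derivations do not enter the definition, so there is nothing to prove coherent. One cut lemma (Lemma 5.5) handles substitution and subsumption, after which each rule takes a few lines. We use basic sheaf theory and no result of [KSA].

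Our hypothesis differs from the original one in two ways. We drop its conditions on binders and on concluded types, except at path induction. We add a condition on motives. Without such a condition the original statement, which names $\sigma(D)$ as its witness, is false (Remark 3.4).

## 2 Review of RSTT and Declarative Rzk

In this section, we fix notation for the theories of [KSA, §§3–4 and App. G.1].

A context consists of point variables, assumed topes, and term variables. We write $\Delta$ for RSTT contexts and $\Theta$ for dRzk contexts.

We fix a meta-theoretic parameter context $\mathcal M$, which declares cubes, topes, tope inclusions, type families, and terms. A type-family or term parameter $P$ is declared over an RSTT context $\Delta_P$, with a type $T_P$ if it is a term. Its instances are written $P(\vec u)$. We count the unit type and its element among the parameters.

The types and terms of dRzk are

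$$
\begin{aligned}
A,B,C &::= P(\vec u)\mid u=_A w\mid \textstyle\prod_{x:A}B\mid \sum_{x:A}B\mid A[\phi\mapsto u]\mid \mathsf{rec}(\phi_i\mapsto A_i)_i\\
u,w,d,p &::= x\mid P(\vec u)\mid \lambda x.u\mid u\,w\mid (u,w)\mid u.1\mid u.2\\
&\qquad\mid \mathsf{refl}\mid \mathsf J(A,u,C,d,w,p)\mid \mathsf{rec}(\phi_i\mapsto u_i)_i .
\end{aligned}
$$

Here $\mathsf{rec}$ eliminates a disjunction of $n\ge0$ topes. The term $\mathsf J(A,u,C,d,w,p)$ is path induction on $p:u=_Aw$ with base case $d$. Its *carrier* is $A$, and its *motive* $C$ binds variables $y:A$ and $q:u=_Ay$.

The domain of a $\Pi$-type may also be a shape $\{I\mid\psi\}$. The bound variable is then a point variable, and the arguments are points satisfying $\psi$. We write $\{I\mid\psi'\}<:\{I\mid\psi\}$ when $\psi'$ entails $\psi$. The two kinds of $\Pi$-type then obey the same rules.

Both theories have the Martin-Löf rules, with $\eta$ for $\Pi$, $\Sigma$, and the unit type, and without universes. Both have formation, computation, and uniqueness rules for $\mathsf{rec}$, on types as well as terms. Congruence rules compare topes by mutual entailment in the ambient context. As usual, the well-formedness of the contexts, types, terms, and declarations in a rule counts among its premises.

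Omitting the ambient context, dRzk adds the following rules.

| Rule | Premises | Conclusion |
|---|---|---|
| Restr-form | $A$ type; $\phi\vdash w:A$ | $A[\phi\mapsto w]$ type |
| Restr-intro | $u:A$; $\phi\vdash u\equiv w:A$ | $u:A[\phi\mapsto w]$ |
| Restr-comp | $u:A[\phi\mapsto w]$; $\vdash\phi$ | $u\equiv w:A[\phi\mapsto w]$ |
| Pruning | | $A[\bot\mapsto\mathsf{rec}()]\equiv A$ |
| T-Sub | $u:A$; $A<:B$ | $u:B$, and likewise for equations |
| S-Conv | $A\equiv B$ | $A<:B$ |
| S-Trans | $A<:B$; $B<:C$ | $A<:C$ |
| S-Restr′ | | $A[\phi\mapsto u]<:A$ |
| S-Restr-Bot | | $A<:A[\bot\mapsto\mathsf{rec}()]$ |
| S-Restr | $A<:B$; $\psi\vdash\phi$; $\phi,\psi\vdash u\equiv w:A$ | $A[\phi\mapsto u]<:B[\psi\mapsto w]$ |
| S-Pi, S-Pi-Shape | $A'<:A$; $x:A'\vdash B<:B'$ | $\prod_{x:A}B<:\prod_{x:A'}B'$ |
| S-Sigma | $A<:A'$; $x:A\vdash B<:B'$ | $\sum_{x:A}B<:\sum_{x:A'}B'$ |
| S-Split | $\vdash\phi\vee\psi$; $\phi\vdash A<:B$; $\psi\vdash A<:B$ | $A<:B$ |

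Equations can also be proved by cases on a tope disjunction, or branch by branch against a $\mathsf{rec}$. The remaining rule of [KSA], S-TopeFam, relates sorts of parameters and does not act on the types above.

In place of restrictions and $\Pi$-types over shapes, RSTT has extension types. They are formed along *shape inclusions* $t:I\mid\phi\vdash\psi$, whose topes mention only $t$. The translation $\tau$ sends

$$
\Big\langle \textstyle\prod_{t:I\mid\psi}T\ \Big|^{\phi}_{a}\Big\rangle\quad\text{to}\quad\textstyle\prod_{t:\{I\mid\psi\}}\big(\tau T[\phi\mapsto\tau a]\big)
$$

and commutes with all other formers. In dRzk, the parameter $P$ is declared over $\tau\Delta_P$.

Each extension-type rule translates to the corresponding $\Pi$-rule combined with Restr-form, Restr-intro, or S-Restr′ where needed. Boundary computation translates to application, Restr-comp, and S-Restr′. Every other RSTT rule translates to itself.

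## 3 The Conservativity Theorem

In this section, we state the theorem and compare its hypothesis with the original one.

**Definition 3.1 (Ext-style).** A dRzk type is *ext-style* if each restriction in it occurs as a codomain $\prod_{t:\{I\mid\psi\}}(B[\phi\mapsto u])$, where $\phi\vdash\psi$ is a shape inclusion. Other restrictions are *free-standing*. A derivation has *ext-style path induction* if every $\mathsf J$ in it has an ext-style carrier and an ext-style motive.

As in [KSA, §3.1], the tope of a shape mentions only its own point variable. The proof also allows ambient points in shapes that lie outside the carriers and motives of $\mathsf J$.

**Theorem 3.2 (Conservativity).** *Let $\Delta\vdash T$ be an RSTT type over $\mathcal M$.*

1. *If $\tau\Delta\vdash u:\tau T$ has a dRzk derivation with ext-style path induction, then RSTT derives $\Delta\vdash a:T$ over $\mathcal M$ for some term $a$.*
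2. *Let $a,b:T$ in RSTT. If $\tau\Delta\vdash\tau a\equiv\tau b:\tau T$ has such a derivation, then RSTT derives $\Delta\vdash a\equiv b:T$.*

The proof occupies §§4–6. Part (2) is called conversion agreement in [KSA, App. E].

The original theorem concerns derivations with *ext-style hypotheses* [KSA, Def. 5.7]. In these, the context and all binders have ext-style types. Concluded types may carry free-standing restrictions, but only at the root or along codomains.

**Corollary 3.3.** *Both conclusions of Theorem 3.2 hold for derivations with ext-style hypotheses whose motives are ext-style.*

*Proof.* A motive binds a variable at the carrier, so the carrier is ext-style. ∎

**Remark 3.4 (The condition on motives).** Take a type parameter $A$ and the context $x,y:A$, $p:x=_Ay$. Writing $y'$ for the endpoint bound by a motive, put

$$
j_1=\mathsf J(A,x,A[\top\mapsto x],x,y,p),\qquad j_2=\mathsf J(A,x,A[\top\mapsto y'],x,y,p).
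$$

Restr-comp gives $j_1\equiv x$ and $j_2\equiv y$. Hence $(\lambda t.j_1,\lambda t.j_2)$ inhabits $\tau(\hom_A(x,x)\times\hom_A(y,y))$, by a derivation that meets the letter of [KSA, Def. 5.7].

The back-translation erases both restrictions, so it sends $j_1$ and $j_2$ to the same term $j=\mathsf J(A,x,A,x,y,p)$. To type the resulting pair, it must derive $j\equiv x$ and $j\equiv y$. This is equality reflection, which fails in the bisimplicial model of RSTT [RS, App. A].

The original theorem therefore needs a condition on motives, and Corollary 3.3 is its inhabitation claim with one supplied. The example refutes only the witness $\sigma(D)$, since this particular type has another inhabitant.

## 4 Semantic Types

In this section, we set up a universe of sets in which the syntax of RSTT is available.

### 4.1 Sheaves on the Syntax of RSTT

Let $\mathcal C$ be the category of RSTT contexts over $\mathcal M$ and substitutions. Two substitutions are identified if their points are equal as topes and their terms are definitionally equal. Whenever $\Delta$ entails $\phi_1\vee\dots\vee\phi_n$, with $n\geq 0$, let the inclusions $(\Delta,\phi_i)\to\Delta$ cover $\Delta$. These covers are stable under substitution and composition. Let $\mathcal E$ be the category of sheaves for them.

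We use the following standard facts [MM, Chs. III and VI]. Sheafification preserves finite limits and makes covers jointly epimorphic. The category $\mathcal E$ is a cocomplete topos. Its objects can therefore be treated as sets in intuitionistic higher-order logic, with dependent sums and products, countable unions, unique choice, and inductively defined relations.

Let $\mathrm{Ty}(\Delta)$ and $\mathrm{Tm}(\Delta)$ consist of the RSTT types and the typed terms over $\Delta$, up to definitional equality. Both are sheaves: a compatible family is a list of branches agreeing on overlaps, and $\mathsf{rec}$ is its unique gluing. Write $\mathrm{Tm}(R)$ for the fibre over $R\in\mathrm{Ty}$, and $\langle\Delta\rangle$ for the sheafified representable.

**Lemma 4.1 (Syntax in $\mathcal E$).**

1. *Cubes are sets and topes are predicates. The tope connectives and tope equality have their logical meaning, and derivable entailments are true. An element $\delta\in\langle\Delta\rangle$ is a tuple of points satisfying the topes of $\Delta$, together with an element of $\mathrm{Tm}(T\delta)$ for each $x:T$ in $\Delta$.*
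2. *Types $T$ over $\Delta$ correspond to maps $\delta\mapsto T\delta$ from $\langle\Delta\rangle$ to $\mathrm{Ty}$. Terms of $T$ correspond to sections $\delta\mapsto a\delta\in\mathrm{Tm}(T\delta)$. Both correspondences are bijective up to definitional equality.*
3. *The formers of RSTT other than $\mathsf{rec}$ are operations on $\mathrm{Ty}$ and $\mathrm{Tm}$ that satisfy their computation rules, with binders becoming function arguments. Application and projection give bijections*
$$
\begin{aligned}
\mathrm{Tm}(\Pi(R,G))&\cong\textstyle\prod_{r\in\mathrm{Tm}(R)}\mathrm{Tm}(Gr),\qquad
\mathrm{Tm}(\Sigma(R,G))\cong\sum_{r\in\mathrm{Tm}(R)}\mathrm{Tm}(Gr),\\
\mathrm{Tm}(\mathrm{Ext}_{\phi,\psi}(G,g))&\cong\{f\in\textstyle\prod_{t\in\psi}\mathrm{Tm}(Gt): f(t)=g(t)\text{ for all }t\in\phi\}.
\end{aligned}
$$
4. *The operation $\mathrm{Ext}_{\phi,\psi}$ depends only on the subsets of the cube that $\phi$ and $\psi$ define.*

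*Proof.* (1) In presheaves, adding a point variable is a product, adding a tope is a subobject, and adding $x:T$ is the pullback of $\mathrm{Tm}\to\mathrm{Ty}$ along $T$. Conjunction is intersection, and the equality tope is an equaliser. Sheafification preserves these descriptions. The covers make $\vee$ a union and $\bot$ empty.

(2) This is the Yoneda lemma, since $\mathrm{Ty}$ and $\mathrm{Tm}$ are sheaves.

(3) By (1) and (2), a family over $\mathrm{Tm}(T)$ at stage $\Delta$ is a type over $\Delta,x:T$. Sections and families over shapes are described in the same way. So each rule, being stable under substitution, defines a map of sheaves. The $\beta$-, $\eta$-, and boundary rules give the bijections.

(4) Topes that define the same subset at stage $\Delta$ entail each other on a cover, hence outright by $\vee$-elimination. The congruence rule applies. ∎

From now on, we reason inside $\mathcal E$.

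### 4.2 Values and Names

A semantic type is a set that remembers how it was formed. Those that RSTT can express are called plain and have a name in $\mathrm{Ty}$.

**Definition 4.2 (Semantic types).** A *semantic type* $X$ is a *former* $K$ together with a *boundary*, a subset of $\mathrm{El}(K)$ with at most one element. A *value* is an element of some $\mathrm{El}(K)$, tagged with $K$. We write $v\in X$ if $v$ has former $K$ and equals every element of the boundary. We identify a former with the semantic type whose boundary is empty.

| Former $K$ | $\mathrm{El}(K)$ |
|---|---|
| $\mathsf{base}(R)$, for $R\in\mathrm{Ty}$ | $\mathrm{Tm}(R)$ |
| $\mathsf{Id}(X,a,b)$, for $a,b\in X$ | functions from the proposition "$X$ is plain" to $\mathrm{Tm}(\bar a=_{\bar X}\bar b)$ |
| $\Pi(D,F)$, for $D$ a semantic type or a subset of a cube | $\prod_{a\in D}F(a)$ |
| $\Sigma(X,F)$ | $\sum_{a\in X}F(a)$ |

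Here $F$ is a family of semantic types. Given a proposition $\phi$, and $a\in X$ defined under the assumption $\phi$, let $X[\phi\mapsto a]$ be $X$ with $\{a\mid\phi\}$ added to its boundary. Thus

$$
v\in X[\phi\mapsto a]\iff v\in X\text{ and }(\phi\Rightarrow v=a).
$$

The following semantic types are *plain*. Each has a *name* $\bar X\in\mathrm{Ty}$ and, by Lemma 4.1(3), a bijection $v\mapsto\bar v$ from $X$ to $\mathrm{Tm}(\bar X)$. Bars on families are defined through these bijections, and $\bar t=t$ for a point.

| Plain type | Condition | Name |
|---|---|---|
| $\mathsf{base}(R)$ | | $R$ |
| $\mathsf{Id}(X,a,b)$ | $X$ plain | $\bar a=_{\bar X}\bar b$ |
| $\Pi(X,F)$, $\Sigma(X,F)$ | $X$ and all $F(a)$ plain | $\Pi(\bar X,\bar F)$, $\Sigma(\bar X,\bar F)$ |
| $\Pi\big(\psi,\ t\mapsto F(t)[\phi(t)\mapsto g(t)]\big)$ | $\phi\vdash\psi$ a shape inclusion, all $F(t)$ plain | $\mathrm{Ext}_{\phi,\psi}(\bar F,\bar g)$ |

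Plain types have empty boundary. So in the last row the semantic type determines $F$, $g$, and the two subsets, and its name is well defined by Lemma 4.1(4).

All these data are defined together by recursion on $n$. Let $U_0$ be empty, and let $U_{n+1}$ consist of the semantic types whose former is built from $U_n$. The inclusions $U_n\subseteq U_{n+1}$ preserve the data, and we take the union. Members of $U_n$ and their values have *rank at most $n$*. Points have rank $0$.

Values with former $\mathsf{base}$ or $\mathsf{Id}$ are *atomic*. We write $\mathsf r_a\in\mathsf{Id}(X,a,a)$ for the value given by reflexivity.

## 5 Evaluating Raw Terms

In this section, we define evaluation and prove the three properties of it that we need.

An *expression* is a raw dRzk type, term, or point term in which values and points may occur as constants. Every closed term is uniquely of the form $hE$. Here the *spine* $E$ is a list of arguments and projections, and the *head* $h$ is neither an application nor a projection.

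A closed point term evaluates to the point it denotes, if it is well formed. A closed tope is read as a proposition, which is false if the tope is ill formed. A closed shape evaluates to the subset it defines.

**Definition 5.1 (Evaluation).** An *environment* $\rho$ for $\Theta$ assigns points to the point variables so that the topes of $\Theta$ hold. To each $x:A$ it assigns a value in some $X$ with $A\rho\Downarrow X$. For the arguments of a parameter $P$, we write $\vec u\Downarrow\pi$ if $\pi$ is an environment for $\tau\Delta_P$, the $u_i$ evaluate to its components, and $\bar\pi\in\langle\Delta_P\rangle$.

The relation $\Downarrow$ on closed expressions is the least one closed under the following clauses. A clause applies only when the names in it are defined.

*Types.*

- **(T1)** $\prod_{x:A}B\Downarrow\Pi(D,F)$ if $A\Downarrow D$ and $B[a]\Downarrow F(a)$ for all $a\in D$. Likewise for $\Sigma$.
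- **(T2)** $(u=_Aw)\Downarrow\mathsf{Id}(X,a,b)$ if $A\Downarrow X$, $u\Downarrow a\in X$, and $w\Downarrow b\in X$.
- **(T3)** $A[\phi\mapsto u]\Downarrow X[\phi\mapsto a]$ if $A\Downarrow X$, and $\phi$ implies $u\Downarrow a\in X$.
- **(T4)** $P(\vec u)\Downarrow\mathsf{base}(P(\bar\pi))$ if $\vec u\Downarrow\pi$.
- **(T5)** $\mathsf{rec}(\phi_i\mapsto A_i)_i\Downarrow X$ if some $\phi_i$ holds, and each $\phi_i$ implies $A_i\Downarrow X$.

*Terms, at a function value $f$ or a pair value $v$.*

- **(Fun)** $u\Downarrow f$ if $u\,a\Downarrow f(a)$ for all $a\in\operatorname{dom}f$.
- **(Pair)** $u\Downarrow v$ if $u.1\Downarrow v_1$ and $u.2\Downarrow v_2$.

*Terms, at an atomic value.*

- **(Const)** $v\Downarrow v$.
- **(Refl)** $\mathsf{refl}\Downarrow\mathsf r_a$.
- **(Step)** $uE\Downarrow v$ if $u\rightsquigarrow u'$ and $u'E\Downarrow v$.
- **(Rec)** $\mathsf{rec}(\phi_i\mapsto u_i)_i\,E\Downarrow v$ if some $\phi_i$ holds, and each $\phi_i$ implies $u_iE\Downarrow v$.

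The steps are listed below. Their side conditions count as premises of (Step).

- $(\lambda x.u)\,w\rightsquigarrow u[w]$ and $(u_1,u_2).i\rightsquigarrow u_i$.
- $f\,w\rightsquigarrow f(a)$ for a function value $f$, if $w\Downarrow a\in\operatorname{dom}f$.
- $v.i\rightsquigarrow v_i$ for a pair value $v$.
- $P(\vec u)\rightsquigarrow v$ if $\vec u\Downarrow\pi$, $(\tau T_P)\pi\Downarrow X$, and $v\in X$ is named $P(\bar\pi)$.
- $\mathsf J(A,u,C,d,w,p)\rightsquigarrow v$ if all of the following hold:
  - $A\Downarrow X$ and $u\Downarrow a\in X$;
  - $C[b',q']\Downarrow F(b',q')$ for all $b'\in X$ and $q'\in\mathsf{Id}(X,a,b')$;
  - $d\Downarrow c\in F(a,\mathsf r_a)$, $w\Downarrow b\in X$, and $p\Downarrow q\in\mathsf{Id}(X,a,b)$;
  - $v\in F(b,q)$ is named $\mathsf J(\bar X,\bar a,\bar F,\bar c,\bar b,\bar q)$.

All occurrences of $\Downarrow$ in premises are positive, so the least relation exists.

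**Example 5.2 (Forgetting a boundary).** Let $f$ be a value of a hom-type over a plain $X$. Let $g\in\Pi(\mathbb 2,t\mapsto X)$ have the same underlying function. Then $f\Downarrow f$ and $f\Downarrow g$. The name of $g$ is $\lambda t.\bar f\,t$, the $\eta$-expansion that one would write by hand in RSTT.

**Lemma 5.3 (Determinism).** *A closed type evaluates to at most one semantic type. A closed term evaluates to at most one value with a given former.*

*Proof.* We use induction on one evaluation and inversion on the other. For a type, its outermost constructor selects the clause. For a term, the given former selects (Fun), (Pair), or the atomic clauses. In the last case, the head selects the clause and the step.

Now read the premises from left to right. Each asks either for a semantic type or for a value whose former is already fixed, by the conclusion or by earlier premises. So the induction hypothesis identifies the data of the two evaluations one after another. In (T5) and (Rec), apply it to a branch whose tope holds. In (Refl), the former determines $\mathsf r_a$. ∎

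**Lemma 5.4 (Expansion).** *(Const), (Step), and (Rec) hold for all values.*

*Proof.* By induction on the rank. Let $f$ be a function value and $a\in\operatorname{dom}f$.

For (Step), inverting $u'E\Downarrow f$ gives $u'Ea\Downarrow f(a)$. The induction hypothesis gives $uEa\Downarrow f(a)$, so $uE\Downarrow f$ by (Fun). The argument for (Rec) is the same.

For (Const), we have $a\Downarrow a$ and $f(a)\Downarrow f(a)$. Hence $f\,a\rightsquigarrow f(a)$ and $f\,a\Downarrow f(a)$, so $f\Downarrow f$.

For pair values, use the two projections in place of $a$. ∎

**Lemma 5.5 (Cut).** *Let $e$ be an expression with at most one free variable $x$. If $w\Downarrow a$ and $e[a]\Downarrow z$, then $e[w]\Downarrow z$.*

*Proof.* We use induction on the rank of $a$, and within it induction on the evaluation $e[a]\Downarrow z$. If $a$ is a point, replacing it by $w$ changes neither the denotation of a point term nor the truth of a tope.

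Suppose that $e$ is a type, or $z$ is not atomic, or the head of $e$ is not $x$. Then the last clause applies to $e[w]$ too, by the inner hypothesis for its premises. For a $\beta$-step, this uses that substitutions commute.

It remains to treat $e=xE$ with $z$ atomic.

- If $a$ is atomic, the clause is (Const). So $E$ is empty, $z=a$, and $w\Downarrow z$.
- If $a$ is a function, then $E=u\,E'$, and the premises are $u[a]\Downarrow b$ and $a(b)\,E'[a]\Downarrow z$. The inner hypothesis gives $u[w]\Downarrow b$ and $a(b)\,E'[w]\Downarrow z$. Inverting $w\Downarrow a$ gives $w\,b\Downarrow a(b)$. Both $b$ and $a(b)$ have smaller rank. Cutting at $b$ gives $w\,u[w]\Downarrow a(b)$. Cutting at $a(b)$ then gives $w\,u[w]\,E'[w]\Downarrow z$.
- If $a$ is a pair, then $E=.i\,E'$, and the inner hypothesis gives $a_iE'[w]\Downarrow z$. Since $w.i\Downarrow a_i$, cutting at $a_i$ finishes the proof. ∎

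Taking $e=x$ gives *transitivity*: if $u\Downarrow a$ and $a\Downarrow b$, then $u\Downarrow b$.

## 6 From dRzk to RSTT: Soundness and Conservativity

In this section, we show that derivable judgements hold under evaluation, and then read off RSTT terms by taking names.

### 6.1 Soundness of the Rules

**Definition 6.1 (Validity).** A dRzk judgement over $\Theta$ is *valid* if the corresponding statement below holds under every environment for $\Theta$. We usually suppress the environment.

- $A$ type: $A$ evaluates to a semantic type, written $[\![A]\!]$.
- $u:A$: $u$ evaluates to an element of $[\![A]\!]$, written $[\![u]\!]_A$.
- $A\equiv B$: $[\![A]\!]=[\![B]\!]$.
- $u\equiv w:A$: $[\![u]\!]_A=[\![w]\!]_A$.
- $A<:B$: every $v\in[\![A]\!]$ evaluates to an element of $[\![B]\!]$.

Each statement includes the existence of the denotations in it. They are unique by Lemma 5.3, so unique choice assembles them into families.

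**Lemma 6.2 (Soundness).** *Every dRzk rule, other than those for instances of parameters, preserves validity, provided that each $\mathsf J$ in it has an ext-style carrier and motive.*

*Proof.* Judgements about points and topes hold by Lemma 4.1(1). We use Lemmas 5.3 and 5.4 without comment.

*Structural rules.* Variables are handled by (Const), and weakening by forgetting part of the environment. T-Sub is transitivity.

For substitution, suppose $w\Downarrow a$. By cut, $e[w]$ evaluates to whatever $e[a]$ does. Applied to the later types in the context, this shows that assigning $a$ to $x$ gives an environment for the premise. Applied to the judgement, it gives the conclusion. The result depends only on $a$, so substituting equal terms or equal points gives equal results.

*Functions.* Put $D=[\![A]\!]$ and $F(a)=[\![B[a]]\!]$. By (T1)–(T5), the rank of $F(a)$ is bounded by the nesting depth of type formers in $B$. So $\Pi(D,F)$ exists, and it is the denotation of $\prod_{x:A}B$.

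For abstraction, put $f(a)=[\![u[a]]\!]_{B[a]}$. Then $\lambda x.u\Downarrow f$ by (Step) and (Fun).

For application, let $u\Downarrow f$ and $w\Downarrow a\in D$. Inversion gives $u\,a\Downarrow f(a)$. Cut gives $u\,w\Downarrow f(a)$ and $[\![B[w]]\!]=F(a)$.

Both sides of $\beta$ evaluate to $f(a)$, the reduct by cut. Both sides of $\eta$ evaluate to $f$.

*Pairs and unit.* Formation is as for functions. If $u\Downarrow a\in[\![A]\!]$, then $[\![B[u]]\!]=F(a)$ by cut. So if also $w\Downarrow b\in[\![B[u]]\!]$, then $(u,w)\Downarrow(a,b)\in\Sigma([\![A]\!],F)$ by (Step) and (Pair). Conversely, inverting (Pair) shows that the projections of a term evaluate to the components of its value. This gives elimination, $\beta$, and $\eta$. The $\eta$-rule for the unit type holds because $\mathrm{Tm}(\mathsf{Unit})$ is a singleton.

*Tope disjunction.* In each rule, the environment satisfies some disjunct $\phi_i$, so it is an environment for the $i$-th premise. This proves the case-split rules, including S-Split.

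For the formation of $\mathsf{rec}$, take the denotation of the $i$-th branch. By the overlap premises, every branch whose tope holds has this denotation, so (T5) or (Rec) applies. Thus a $\mathsf{rec}$ has the denotation of any branch whose tope holds. This gives computation, uniqueness, and branch-wise equality. A contradictory context has no environments, so all its judgements are valid.

*Restrictions.* By (T3),

$$
[\![A[\phi\mapsto w]]\!]=[\![A]\!]\big[\phi\mapsto[\![w]\!]_A\big].
$$

Its elements are those of $[\![A]\!]$ that equal $[\![w]\!]_A$ if $\phi$ holds. This proves the three Restr rules. Pruning holds because $\bot$ adds nothing to a boundary.

*Identity types.* Formation and introduction are (T2) and (Refl).

For elimination, note that a closed instance of an ext-style type can evaluate only to a plain type. This follows by induction on the type. Each former matches a row of the table of plain types, with $\phi=\bot$ for an unrestricted $\Pi$ over a shape. For $\mathsf{rec}$, use a branch whose tope holds.

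Hence $X=[\![A]\!]$ and all $F(b',q')=[\![C[b',q']]\!]$ are plain. In the notation of the $\mathsf J$-step, cut gives

$$
[\![C[u,\mathsf{refl}]]\!]=F(a,\mathsf r_a),\qquad [\![C[w,p]]\!]=F(b,q).
$$

So the premises supply the data of that step, and its result lies in the required type. The computation rule follows from that of RSTT, since naming is injective on a plain type.

*Subtyping.* For S-Conv, S-Restr′, and S-Restr-Bot, the source is contained in the target, and $v\Downarrow v$. S-Trans is transitivity.

For S-Restr, let $v\in[\![A[\phi\mapsto u]]\!]$. The first premise gives $v\Downarrow v'\in[\![B]\!]$. If $\psi$ holds, then so does $\phi$, and $v=[\![u]\!]_A=[\![w]\!]_A$. Then $w\Downarrow v\Downarrow v'$, so $v'=[\![w]\!]_B$. Therefore $v'\in[\![B[\psi\mapsto w]]\!]$.

For S-Pi and S-Pi-Shape, let $f\in\Pi(D,F)$, and let the target be $\Pi(D',F')$. Each $a'\in D'$ evaluates to some $a\in D$, and $[\![B[a']]\!]=F(a)$ by cut. The second premise gives a unique $g(a')\in F'(a')$ with $f(a)\Downarrow g(a')$. Since $f\,a'\rightsquigarrow f(a)$, we obtain $f\Downarrow g$.

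For S-Sigma, let $(a,b)\in\Sigma(X,F)$, and let the target be $\Sigma(X',F')$. We have $a\Downarrow a'\in X'$, and $[\![B'[a]]\!]=F'(a')$ by cut. The second premise gives $b\Downarrow b'\in F'(a')$. Hence $(a,b)\Downarrow(a',b')$.

*Equivalence and congruence.* Equations are interpreted by equality. In every case above, the denotation of the conclusion was computed from the denotations of the premises and the truth values of the topes. So the congruence rules preserve validity. ∎

### 6.2 Translated Expressions Denote Themselves

**Lemma 6.3 (Names).** *Let $\Delta$ be an RSTT context.*

1. *The map $\rho\mapsto\bar\rho$ is a bijection from environments for $\tau\Delta$ to $\langle\Delta\rangle$.*
2. *The translation of each derivable RSTT judgement over $\Delta$ is valid.*
3. *If $\Delta\vdash T$ type, then $[\![\tau T]\!]\rho$ is plain and is named $T\bar\rho$. If $\Delta\vdash a:T$, then $[\![\tau a]\!]_{\tau T}\,\rho$ is named $a\bar\rho$.*

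*Moreover, the dRzk rules for instances of parameters preserve validity.*

*Proof.* By simultaneous induction on RSTT derivations. Claim (1) follows one variable at a time, from Lemma 4.1(1), claim (3), and the bijections $X\cong\mathrm{Tm}(\bar X)$.

*Parameters.* Assume the claims for the declaration of $P$. Take any dRzk instance $P(\vec u)$ with valid premises, and an environment $\rho$.

We construct $\pi$ with $\vec u\rho\Downarrow\pi$ from left to right. The point arguments satisfy the topes of $\Delta_P$ by the premises. Suppose the next variable of $\Delta_P$ has type $T_i$. By (2), $\tau T_i$ has a denotation under the part of $\pi$ already built. By cut, $\tau T_i[\vec u]$ has the same denotation under $\rho$. The premise for $u_i$ therefore supplies the next value.

By (1), $\bar\pi\in\langle\Delta_P\rangle$. For a term parameter, (3) shows that $[\![\tau T_P]\!]\pi$ is plain with name $T_P\bar\pi$, and cut identifies it with $[\![\tau T_P[\vec u]]\!]\rho$. So (T4) or the step for $P$ applies. The result is named $P(\bar\pi)$ and depends only on $\pi$.

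Thus the rule for $P$ and its congruence rule preserve validity. When $\vec u=\tau\vec a$, the induction hypothesis gives $\bar\pi=\vec a\bar\rho$, which proves (3).

*Other rules.* Each translates to dRzk rules (§2), and translated types are ext-style. So (2) follows from Lemma 6.2.

For (3), the proof of Lemma 6.2 interprets each type former by the corresponding row of the table of plain types. It interprets abstraction, application, pairing, and projection by the operations on sets. Naming carries these to the operations of RSTT, because it is defined by the bijections of Lemma 4.1(3). Variables, $\mathsf{refl}$, and $\mathsf J$ have the right names by definition. A $\mathsf{rec}$ agrees, both in denotation and in RSTT, with a branch whose tope holds. Conversion changes no denotation, by (2). ∎

### 6.3 Proof of Theorem 3.2

By Lemma 6.2 and the last assertion of Lemma 6.3, every judgement in a derivation with ext-style path induction is valid. For $\delta\in\langle\Delta\rangle$, let $\rho_\delta$ be the unique environment for $\tau\Delta$ named $\delta$.

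(1) The value $[\![u]\!]_{\tau T}\,\rho_\delta$ lies in a plain type named $T\delta$. Its name is therefore an element of $\mathrm{Tm}(T\delta)$. This defines a section over $\langle\Delta\rangle$, which is an RSTT term $\Delta\vdash a:T$ by Lemma 4.1(2).

(2) The terms $\tau a$ and $\tau b$ have the same value under $\rho_\delta$. Taking names gives $a\delta=b\delta$ for all $\delta$. By Lemma 4.1(2), RSTT derives $a\equiv b$. ∎

## 7 Related Work

**Conservativity of Rzk.** The two theories, the translation $\tau$, ext-style types, and the original theorem are due to Kudasov, Sim, and Ahrens [KSA]. Their Conjecture 5.9 asks for conservativity on all derivations. Theorem 3.2 proves its inhabitation claim for derivations with ext-style path induction, including those that bind variables at free-standing restrictions.

**Presheaves on syntax.** Reading binders as functions in presheaves goes back to Hofmann [Hof]. Annenkov, Capriotti, Kraus, and Sattler [ACKS] and Kovács [Kov] use presheaves on syntax to prove conservativity of two-level type theory. Our argument follows that pattern. Sterling and Angiuli [SA] treat disjunctions of cofibrations by gluing conditions in their metatheory of cubical type theory. Kraus [Kra] defines extension types as strict fibres in two-level type theory, much as we read restrictions as subsets. Our additional task is to interpret subsumption on unannotated terms.

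**Subtyping and evaluation.** The clause (Fun) and the steps for constants are relational forms of reification and reflection [BS]. The induction in Lemma 5.5 is that of hereditary substitution [WCPW]. Lovas and Pfenning [LP] derive subtyping from the typing of $\eta$-expansions. Reynolds [Rey] obtains coherence by relating typed meanings to untyped terms, an idea close to our use of Lemma 5.3. Laurent, Lennon-Bertrand, and Maillard [LLM] relate subsumptive and coercive subtyping in Martin-Löf type theory through definitional functor laws.

## 8 Conclusion and Future Work

For derivations with ext-style path induction, conservativity of dRzk over RSTT follows from a deterministic evaluation relation and its cut lemma. The hypothesis enters at one point: the eliminator $\mathsf J$ of RSTT can be applied only to types that have names.

We have not decided whether a free-standing restriction in the carrier or motive of $\mathsf J$ can inhabit a new RSTT type. Remark 3.4 shows only that erasing such restrictions from motives does not work. This case is what remains of the conjecture of [KSA]. The proof given here has not been mechanised.
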